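# Level-Set Smoothness: With line search, one smooth level set is enough!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glocal smoothness improves iteration complexities by using the smoothness constant of a sublevel set. We ask what remains when smoothness is known only on a *level set*, a surface that the iterates may never touch. For convex functions, we show that a line search method reaches accuracy $\epsilon$ from distance $R$ in $\lceil 2L_*R^2/\epsilon\rceil$ iterations, where $L_*$ bounds the smoothness on $\{f=f_*+\epsilon\}$ alone. No smoothness, Lipschitz, or growth bound is needed anywhere else. The reason is that a smooth level set cannot be close to the solution in two orthogonal directions. We then consider functions that are $L$-smooth globally and $L_*$-smooth on an unknown band of function values, a setting left open by Fox et al. (2026). For all parameter values, we determine the optimal complexity of gradient-span methods up to universal constants, and we attain it with one parameter-free method. We also treat strongly convex functions.

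## 1 Choosing Where to Measure Smoothness

Gradient descent with line optimization (LO) takes steps of the form

$$w_{t+1}=w_t-\eta_t\nabla f(w_t),\qquad \eta_t\in\arg\min_\eta f(w_t-\eta\nabla f(w_t)).$$

It is usually analyzed with a global Lipschitz constant $L$ of the gradient. Fox et al. (2026) show that it adapts to a smaller constant $L_*$ that holds on a sublevel set $\{f-f_*\le\delta\}$. They call this assumption *glocal* smoothness. Since it does not refer to the iterates, it lets us compare algorithms.

However, every sublevel set contains the solution. When the curvature is largest there, as can happen with robust losses, we get $L_*=L$ for every $\delta$. In their open problem on level sets, Fox et al. therefore suggest assuming $L_*$-smoothness on an unknown range of function values.

We start from a more extreme question: *does smoothness at a single function value have any algorithmic consequence?* The usual arguments suggest that it does not. They apply the descent lemma along a step, and a step typically meets a given level set in at most two points.

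In Section 3 we show that one level set nevertheless gives the classic $O(L_*R^2/\epsilon)$ complexity. The proof uses the right angle between consecutive gradients under LO, which is normally blamed for zigzagging. In Section 4 we give matching upper and lower bounds for an arbitrary band of smooth levels. Section 5 considers strong convexity.

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and has a minimizer $w_*$ with $\|w_0-w_*\|\le R$. We write

$$\Delta(w)=f(w)-f_*,\qquad \Delta_t=\Delta(w_t),\qquad S_\delta=\{w:\Delta(w)\le\delta\},$$

and call $\Delta(w)$ the gap. We assume that searches attain their minima, and methods stop if they find a zero gradient. Like Fox et al., we count iterations and do not charge for the work inside a search.

## 2 How much Smoothness do Existing Analyses Need?

Glocal analyses, and regional analyses more generally (Curtis and Robinson, 2021), bound the progress in each region using the constants of that region. A region that contains no iterates contributes nothing to such a bound.

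The closest idea to ours is the analysis of normalized gradient descent (Nesterov, 2018, Section 3.2; Grimmer, 2019). It needs only a ball around $w_*$ that lies in $S_\epsilon$. Such a ball is provided by smoothness on all of $S_\epsilon$, or by a quadratic upper bound as in Goujaud et al. (2022). We borrow the progress measure of this analysis. But smoothness on a level set guarantees no ball of any radius (Section 3.1), so these results do not apply.

Other works let smoothness deteriorate away from the solution. Vankov et al. (2024) and Rudomanov et al. (2026) study $(L_0,L_1)$-smoothness. Lobanov (2026) assumes $\|\nabla^2f(w)\|\le H_0+H_1\Delta(w)$, and obtains the optimal exponent of $H_1$ in bounds that do not involve $\Delta_0$. These assumptions control the curvature everywhere, including at the solution. Ours allows arbitrary curvature on both sides of the smooth levels.

Our geometric result is in the spirit of Blaschke's rolling theorem (1916), which deduces an inscribed ball from a uniform curvature bound. Here the curvature bound is $L_*/\|\nabla f\|$, and the gradient norm is unknown and varies along the surface.

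The method of Section 4 is the subspace method of Nemirovski (1982), in the form used by Narkiss and Zibulevsky (2005), with the gradients normalized. Our lower bounds smooth a maximum of affine functions, following Guzmán and Nemirovski (2015). Drori and Taylor (2022) give a related strongly convex construction. We additionally round the function on a prescribed range of levels.

## 3 Level-Set Smoothness

**Definition 1.** The *local smoothness* of $f$ at $x$ is the infimum, over balls centered at $x$, of the Lipschitz constant of $\nabla f$ on the ball. For $\delta>0$, the *level-set smoothness* $\mathcal L(\delta)$ is the supremum of the local smoothness over points with $\Delta(x)=\delta$.

For $C^2$ functions, $\mathcal L(\delta)$ is the supremum of the Hessian norm on the level set.

### 3.1 Two Examples

For $f(w)=\sqrt{\|w\|^2+\tau^2}$ with $d\ge2$, every sublevel set has smoothness constant $1/\tau$. In contrast, $\mathcal L(\delta)=1/(\delta+\tau)$ stays bounded as $\tau\to0$.

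Next let $f(w)=M\sqrt{\langle e_1,w\rangle^2+M^{-6}}$. Then $\mathcal L(\delta)\le M^{-2}\delta^{-3}$, and $S_\delta$ is a slab whose width tends to zero as $M\to\infty$. Thus an arbitrarily smooth level set can be arbitrarily close to the solution.

### 3.2 A Smooth Level Set Cannot be Close in Two Directions

The slab is thin along only one axis. Our main tool shows that this is unavoidable. For an angle $\phi\in(0,\pi)$, define

$$C_\phi=\frac{16(k^2-1)}{k^4},\qquad k=\frac{\pi}{\phi}.$$

We have $C_{\pi/2}=3$, and $C_\phi\ge128/81$ for $\phi\in[\pi/3,\pi/2]$.

**Proposition 1.** *Assume that $\mathcal L(\delta)\le L_*$ and $\Delta(p)<\delta$. Let $v,v'$ be unit vectors at angle $\phi\in(0,\pi)$. If $\langle v,z-p\rangle\le h$ and $\langle v',z-p\rangle\le h'$ for all $z\in S_\delta$, then*

$$(h+h')^2\ge C_\phi\,\frac{\delta-\Delta(p)}{L_*}.$$

See Appendix A for the proof. The first example, with $\tau\to0$, shows that $C_{\pi/2}$ cannot be replaced by a constant larger than 4.

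To apply the proposition, define the unit gradient and its *depth*,

$$v(w)=\frac{\nabla f(w)}{\|\nabla f(w)\|},\qquad s(w)=\langle v(w),w-w_*\rangle\ge\frac{\Delta(w)}{\|\nabla f(w)\|}.\tag{1}$$

The inequality is convexity.

**Corollary 1.** *Assume that $\mathcal L(\delta)\le L_*$. If $x$ and $y$ have gaps at least $u>0$ and their gradients are at angle $\phi\in(0,\pi)$, then*

$$s(x)+s(y)\ge\min\{1,u/\delta\}\sqrt{C_\phi\delta/L_*}.$$

*Proof.* Let $\lambda=\min\{1,u/\delta\}$ and $z\in S_\delta$. The point $w_*+\lambda(z-w_*)$ has gap at most $u\le\Delta(x)$, so convexity gives $\langle v(x),z-w_*\rangle\le s(x)/\lambda$. The same holds for $y$. Apply Proposition 1 with $p=w_*$. ∎

A smooth level set also limits the gradients that can occur in a zigzag below it.

**Corollary 2.** *Assume that $\mathcal L(\delta)\le L_*$ and $\tau>0$. Let $x$ and $y$ have positive gaps in $[\delta-2\tau,\delta-\tau]$, and let $\nabla f(y)$ be orthogonal to both $\nabla f(x)$ and $y-x$. Then*

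$$\frac1{\|\nabla f(x)\|}+\frac1{\|\nabla f(y)\|}\ge\sqrt{\frac3{4L_*\tau}}.$$

*Proof.* For $z\in S_\delta$, convexity gives $\langle\nabla f(x),z-x\rangle\le2\tau$ and $\langle\nabla f(y),z-x\rangle=\langle\nabla f(y),z-y\rangle\le2\tau$. Apply Proposition 1 with $p=x$. ∎

### 3.3 Iteration Complexity under Level-Set Smoothness

Corollary 1 suggests moving along both sides of a zigzag at once:

$$y_t=w_t-\eta_t\nabla f(w_t),\qquad w_{t+1}=w_t-\gamma\big(v(w_t)+v(y_t)\big).\tag{2}$$

The step size $\eta_t$ can be set by LO. More generally, we accept any $\eta_t>0$ for which the angle between $v(w_t)$ and $v(y_t)$ lies in $[\pi/3,\pi/2]$.

**Theorem 1.** *Assume that $\mathcal L(\epsilon)\le L_*$, and run (2) for $T$ iterations with $\gamma=R/\sqrt{3T}$. Then $\min_{t<T}\Delta(y_t)\le\epsilon$ for all*

$$T\ge\frac{2L_*R^2}{\epsilon}.$$

*Proof.* Suppose that $\Delta(y_t)>\epsilon$ for all $t<T$.

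1. The angle condition gives $\langle v(y_t),w_t-y_t\rangle\ge0$. Hence $\Delta(w_t)\ge\Delta(y_t)$ and $\langle v(y_t),w_t-w_*\rangle\ge s(y_t)$.
2. Corollary 1 with $u=\delta=\epsilon$ gives $s(w_t)+s(y_t)\ge\rho$, where $\rho^2=128\epsilon/(81L_*)$.
3. Since $\|v(w_t)+v(y_t)\|^2\le3$, we obtain
$$\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-2\gamma\rho+3\gamma^2.$$
4. Summing gives $2\gamma\rho T\le R^2+3\gamma^2T=2R^2$. Thus $T\le3R^2/\rho^2<2L_*R^2/\epsilon$, a contradiction. ∎

The method does not use $L_*$ or $\epsilon$, so the guarantee holds for all level sets simultaneously. We show in Section 4.3 that it cannot be accelerated.

## 4 Smoothness on an Unknown Band

**Definition 2.** Let $0<L_*\le L\le\infty$ and $0\le a\le b\le\infty$, with $L_*$ and $a$ finite and $b>0$. A function is *$(L,L_*,a,b)$-band smooth* if it is globally $L$-smooth and $\mathcal L(\delta)\le L_*$ for all positive $\delta\in[a,b]$. The value $L=\infty$ means that no global bound is assumed.

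A glocally $(L,L_*,\delta)$-smooth function is band smooth with $a=0$ and any $b<\delta$. Taking $b=\infty$ gives smoothness on a superlevel set, and $a=b$ gives a single level set.

### 4.1 A Parameter-Free Method

Write $v_t=v(w_t)$, $s_t=s(w_t)$, and $m_t=v_0+\dots+v_t$. We replace LO by a three-dimensional search,

$$w_{t+1}\in\arg\min\big\{f(w):w\in w_t+\operatorname{span}\{v_t,\ m_t,\ w_t-w_0\}\big\}.\tag{3}$$

Its complexity has one term for each range of function values:

$$
\begin{aligned}
\mathcal T_{\rm above}&=\min\left\{\sqrt{\frac{LR^2}{\max\{b,\epsilon\}}},\ \frac{L_*R^2}{b}\right\},\\
\mathcal T_{\rm band}&=\sqrt{\frac{L_*R^2}{\max\{a,\epsilon\}}},\\
\mathcal T_{\rm below}&=\min\left\{\sqrt{LR^2\Big(\frac1\epsilon-\frac1a\Big)},\ \frac{L_*R^2(a-\epsilon)}{\epsilon^2}\right\}.
\end{aligned}
$$

We set $\mathcal T_{\rm above}=0$ if $b=\infty$ and $\mathcal T_{\rm below}=0$ if $\epsilon\ge a$. Let $\mathcal T$ be the sum of the three terms.

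**Theorem 2.** *Assume that $f$ is $(L,L_*,a,b)$-band smooth, and let $w_t$ be the iterates of (3). Then $\Delta_T\le\epsilon$ for all $T\ge C(1+\mathcal T)$, where $C$ is a universal constant.*

### 4.2 Proof of Theorem 2

Suppose that $w_0,\dots,w_{N-1}$ have gaps larger than $\epsilon$, with $N\ge6$. We show that $N=O(\mathcal T)$.

**1. The total depth is small.** By optimality of the search, $v_{t+1}$ is orthogonal to $v_t$, $m_t$, $w_{t+1}-w_t$, and $w_{t+1}-w_0$. Therefore $\|m_{N-1}\|^2=N$ and

$$\sum_{t<N}s_t=\langle m_{N-1},w_0-w_*\rangle\le R\sqrt N.\tag{4}$$

The gaps are non-increasing, so the iterates above, in, and below the band form three consecutive groups. One group has at least $N/3$ iterates, and so it contains $m\ge N/6$ steps. Fix this group.

**2. A bound from depths.** If $s_t+s_{t+1}\ge\rho$ on every step of the group, then $m\rho\le2R\sqrt N$ by (4). Hence

$$N\le144R^2/\rho^2.\tag{5}$$

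**3. A bound from descent.** Suppose that the gaps of the group lie in an interval with endpoints $0<\alpha\le\beta\le\infty$ on which $\mathcal L\le\Lambda<\infty$. Consider a step of the group, and let $\varphi(\eta)=f(w_t-\eta v_t)$.

As long as $\varphi'\le0$, the gap along this ray stays in $[\Delta_{t+1},\Delta_t]$. There $\varphi'$ is $\Lambda$-Lipschitz, so it cannot reach zero before $\eta=\|\nabla f(w_t)\|/\Lambda$. (Fox et al. use this argument on sublevel sets.) Integrating up to that point gives $\|\nabla f(w_t)\|^2\le2\Lambda(\Delta_t-\Delta_{t+1})$. By (1),

$$s_t^{-2}\le2\Lambda\big(\Delta_{t+1}^{-1}-\Delta_t^{-1}\big).$$

Hölder's inequality over the $m$ steps gives $m^3\le(\sum s_t)^2\sum s_t^{-2}$. Using (4) and telescoping,

$$N^2\le432\,\Lambda R^2\big(1/\alpha-1/\beta\big).\tag{6}$$

This also holds trivially if $\Lambda=\infty$ and $\alpha<\beta$.

**4. The group is in or above the band.** In the band, (6) with $\Lambda=L_*$ and $\alpha=\max\{a,\epsilon\}$ gives $N=O(\mathcal T_{\rm band})$.

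Above the band, use (6) with $\Lambda=L$ and $\alpha=\max\{b,\epsilon\}$. Also use (5) with $\rho=\sqrt{3b/L_*}$, which is valid by Corollary 1. Together these give $N=O(\mathcal T_{\rm above})$.

**5. The group is below the band.** Let $\tau=a-\epsilon>0$. Inequality (6) with $\Lambda=L$, $\alpha=\epsilon$, and $\beta=a$ gives the first entry of $\mathcal T_{\rm below}$.

If $a+\tau\le b$, apply Corollary 2 with $\delta=a+\tau$. With (1), it allows $\rho=\epsilon\sqrt{3/(4L_*\tau)}$ in (5), which gives the second entry.

If $a+\tau>b$, apply Corollary 1 with $\delta=a$ and $u=\epsilon$. Then (5) and (6) give

$$N=O\Big(\min\big\{\sqrt{LR^2/\epsilon},\ L_*R^2a/\epsilon^2\big\}\Big).$$

This is $O(\mathcal T_{\rm below})$ when $\epsilon\le a/2$. Otherwise $\epsilon<a\le b<4\epsilon$, and it is $O(\mathcal T_{\rm above})$. ∎

### 4.3 A Matching Lower Bound

A *span method* produces points

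$$w_t\in w_0+\operatorname{span}\{\nabla f(w_0),\dots,\nabla f(w_{t-1})\}.$$

We allow the coefficients to depend on $f$ in any way. The model thus includes momentum, exact searches over any number of past gradients, and knowledge of all constants. It includes (3), and it includes (2) with two gradients per iteration.

**Theorem 3.** *For all parameters in Definition 2 and all $R,\epsilon>0$, there are a dimension $d$, a convex $(L,L_*,a,b)$-band smooth function, and a point $w_0$ with $\|w_0-w_*\|\le R$ such that every span method has $\Delta_t>\epsilon$ for all*

$$t<\lfloor\mathcal T/1800\rfloor.$$

See Appendix B for the proof. Taking $a=0$, $b=\epsilon$, and $L=\infty$ shows that Theorem 1 is optimal up to a constant. In the worst case, knowing that the whole target set $S_\epsilon$ is smooth is worth no more than knowing that its boundary is.

### 4.4 Comparing to Phase-by-Phase Bounds

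Consider smoothness on a superlevel set, so $b=\infty$, and take $\epsilon\le a/2$. A two-phase analysis of an accelerated method pays $\sqrt{LR^2/\epsilon}$ for its second phase, because the iterates have left the smooth region. Theorems 2 and 3 show that the optimal complexity is of order

$$1+\min\left\{\sqrt{\frac{LR^2}{\epsilon}},\ \frac{L_*R^2a}{\epsilon^2}\right\}.$$

This stays bounded as $L\to\infty$. A smooth region therefore continues to help after the iterates have left it.

## 5 Other Assumptions: Strong Convexity

Now let $f$ be $\mu$-strongly convex, and write $\kappa=L/\mu$ and $\kappa_*=L_*/\mu\ge1$. The cost of halving the gap at level $u$ is described by

$$
n(u)=\begin{cases}
\min\{\sqrt\kappa,\ \kappa_*a/u\},&u<a,\\
\sqrt{\kappa_*},&a\le u\le b,\\
\min\{\sqrt\kappa,\ \kappa_*u/b\},&u>b.
\end{cases}
$$

Let $I(\alpha,\beta)=\int_\alpha^\beta n(u)\,du/u$. We restart (3) whenever the gap first falls to or below one of the values $2^j\epsilon$. Like the Polyak step size, this requires $f_*$. It requires none of $\mu,L,L_*,a,b$.

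**Theorem 4.** *Consider $\mu$-strongly convex, $(L,L_*,a,b)$-band smooth functions with initial gap at most $\bar\Delta>\epsilon$.*

1. *The restarted method reaches accuracy $\epsilon$ in $O(I(\epsilon/2,4\bar\Delta))$ iterations.*
2. *If $\kappa_*\ge160^2$ and $\bar\Delta>160^2\epsilon$, then on some such function every span method needs at least $I(160\epsilon,\bar\Delta/160)/960$ iterations.*

See Appendix C for the proof. Unlike in the convex case, the two bounds match only after rescaling $\epsilon$ and $\bar\Delta$ by constants.

## 6 Conclusion

With a line search, the classic $O(L_*R^2/\epsilon)$ complexity for convex functions needs smoothness only on the level set that we want to reach. The same geometric fact determines the optimal complexity for any band of smooth levels.

Our upper bounds do not count the function evaluations used by the searches, and our lower bounds concern span methods. It would be interesting to determine the total evaluation cost, and to find the optimal complexity when the smooth levels form an arbitrary set rather than an interval.

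## Appendix A: Proof of Proposition 1

Translate so that $p=0$, and restrict $f$ to the plane spanned by $v$ and $v'$. Let $S$ be the intersection of $S_\delta$ with this plane. Define the unit vectors and support function

$$e(\theta)=\frac{\sin(\phi-\theta)\,v+\sin\theta\,v'}{\sin\phi},\qquad\sigma(\theta)=\sup_{z\in S}\langle e(\theta),z\rangle .$$

By enlarging $h$ and $h'$ by an arbitrarily small amount, we may assume that $\sigma(0)<h$ and $\sigma(\phi)<h'$.

For $0<\theta<\phi$, the set $\{z\in S:\langle e(\theta),z\rangle\ge0\}$ is closed, contains $0$, and lies in a triangle. Hence the supremum is attained. A support function that is finite on an open cone is continuous there, so $\sigma$ is continuous on $(0,\phi)$. By sublinearity, its upper limits at the endpoints are at most $\sigma(0)$ and $\sigma(\phi)$.

**A function touching $\sigma$ from above.** With $k=\pi/\phi$, let

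$$\psi_0(\theta)=\frac{h+h'}2+\frac{h-h'}2\cos k\theta .$$

Since $\psi_0(0)=h$ and $\psi_0(\phi)=h'$, the ratio $(\sigma-\psi_0)/\sin k\theta$ tends to $-\infty$ at both endpoints. It therefore attains a maximum $\lambda$ at some $\theta_0\in(0,\phi)$. The function $\psi=\psi_0+\lambda\sin k\theta$ satisfies $\psi\ge\sigma$, with equality at $\theta_0$, and

$$\psi''+\psi=\frac{k^2}2(h+h')-(k^2-1)\psi.\tag{7}$$

Let $x\in S$ attain $\sigma(\theta_0)$. Then $\Delta(x)=\delta$. Since $\Delta(0)<\delta$, the optimality conditions show that the restricted gradient at $x$ is $G\,e(\theta_0)$ for some $G>0$. Convexity gives

$$0<\delta-\Delta(0)\le G\langle e(\theta_0),x\rangle=G\,\psi(\theta_0).\tag{8}$$

**A function touching $\sigma$ from below.** Fix $L'>L_*$. For $z$ in the plane and near $x$,

$$f(z)\le f(x)+G\langle e(\theta_0),z-x\rangle+\frac{L'}2\|z-x\|^2.$$

The right side equals $f(x)$ on the circle with radius $r=G/L'$ and center $o=x-r\,e(\theta_0)$. Thus $o+r\,e(\theta)\in S$ for $\theta$ near $\theta_0$, and

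$$\psi(\theta)\ge\sigma(\theta)\ge\chi(\theta):=\langle e(\theta),o\rangle+r,$$

with equality throughout at $\theta_0$. Comparing second derivatives there gives $\psi''+\psi\ge\chi''+\chi=G/L'$.

Multiply by $\psi(\theta_0)>0$ and use (7) and (8):

$$\frac{\delta-\Delta(0)}{L'}\le\psi(\theta_0)\Big(\frac{k^2}2(h+h')-(k^2-1)\psi(\theta_0)\Big)\le\frac{k^4(h+h')^2}{16(k^2-1)}.$$

The last step maximizes a concave quadratic. Letting $L'\downarrow L_*$ completes the proof. ∎

## Appendix B: Lower Bound Results

### B.1 Preliminaries

For convex $F:\mathbb R^T\to\mathbb R$, the Moreau envelope with parameter $M$ is

$$f(x)=\min_z\Big\{F(z)+\frac M2\|z-x\|^2\Big\}.$$

Let $z(x)$ be the minimizer. We use the following standard facts.

- The envelope is convex and $M$-smooth, satisfies $f\le F$, and has the same minimizers and minimum as $F$.
- The map $z(\cdot)$ is 1-Lipschitz, $\nabla f(x)=M(x-z(x))\in\partial F(z(x))$, and $f(x)=F(z(x))+\|\nabla f(x)\|^2/(2M)$.
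- If $F$ is $\nu$-strongly convex and $\nu\le M$, then $f$ is $\nu/2$-strongly convex.

In particular, if $F$ is differentiable near $z(x)$, the local smoothness of $f$ at $x$ is at most that of $F$ at $z(x)$.

We also use that the distance $D$ to a closed convex set has local smoothness at most $1/D(x)$ where $D(x)>0$. Indeed, its gradient is the normalization of the 1-Lipschitz map $x\mapsto x-\operatorname{proj}(x)$.

Suppose $f_*=0$. We call $f$ a *chain from $c$ above $\epsilon$* if, for each $k\le T$,

$$x_j=c_j\ \text{ for all }j\ge k\quad\Longrightarrow\quad f(x)>\epsilon\ \text{ and }\ \partial_jf(x)=0\ \text{ for all }j>k.$$

By induction, a span method started at $c$ leaves the coordinates $j>t$ of $w_t$ unchanged. Hence $\Delta_t>\epsilon$ for all $t<T$.

### B.2 A Chain Below the Band

**Lemma 1.** *For every integer $1\le T\le\mathcal T_{\rm below}/16$, there is a convex $(L,L_*,a,b)$-band smooth chain on $\mathbb R^T$ above $\epsilon$ that starts within distance $R$ of its minimizer.*

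*Proof.* Set $\tau=a-\epsilon$, $\tau'=\min\{\tau,\epsilon\}$, and

$$G=\frac{2\epsilon\sqrt T}R,\qquad r_0=\frac{\epsilon+\tau'/2}G,\qquad M=\frac{16TG^2}{\tau'},\qquad h=\frac GM .$$

Since $\tau\epsilon/a\le\tau'$, the bound on $T$ implies $M\le L$ and $4G^2/\tau\le L_*$. Define

$$F(x)=G\min_{0\le r\le r_0}\big\{r+\operatorname{dist}(x,[-r,r]^T)\big\}.$$

The expression in braces is jointly convex in $(x,r)$, so $F$ is convex. It is also $G$-Lipschitz.

For $r<\|x\|_\infty$, the derivative of that expression in $r$ is $1-\|y\|_1/\|y\|_2\le0$, where $y_i=(|x_i|-r)_+$. Thus $F(x)=G\|x\|_\infty$ on the cube $[-r_0,r_0]^T$. Outside the cube, $F(x)=Gr_0+GD(x)$, where $D$ is the distance to the cube.

Let $f$ be the envelope with parameter $M$, and write $z=z(x)$. Then $\|z-x\|\le h$ and $F(z)\le f(x)\le F(z)+\tau/32$. If $f(x)\ge a$, it follows that $GD(z)\ge\tau/4$. The local smoothness at $x$ is then at most $4G^2/\tau\le L_*$, so $f$ is band smooth.

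Start from $c_i=r_0-3ih$. We have

$$G(c_T-h)\ge Gr_0-4TGh=\epsilon+\tau'/4,\qquad \|c\|\le r_0\sqrt T\le R.$$

If $x_j=c_j$ for $j\ge k$, then $0<z_j<\min\{z_k,r_0\}$ for $j>k$. Near $z$, the function $F$ does not depend on these coordinates, so $\partial_jf(x)=0$ for $j>k$. Finally, $f(x)\ge Gz_k>\epsilon$. ∎

### B.3 Chains Across Many Levels

**Lemma 2.** *Let $n,T\ge1$ be integers, $K,U>0$, and $0<\nu\le K/(4n)$. Set $V=2^{-(T-1)/n}U$. There are functions $f_A,f_B$ on $\mathbb R^T$ that are $20nK$-smooth, $\nu/2$-strongly convex, and chains above every $\epsilon<V/2$. They have $\Delta_0\le2U$ and $\|w_0-w_*\|^2\le2nU/K$. In addition:*

- *(A) The function $f_A$ has $\mathcal L(\delta)\le7\nu+156KU/\delta$ for all $\delta\ge20U$.*
- *(B) Given $0<b\le V/16$, we can choose $f_B$ with $\mathcal L(\delta)\le\nu+144Kb/V$ for all $\delta\le b$.*

*Proof.* **Construction.** Let $q=2^{-1/(2n)}$, $c_i=q^{i-1}\sqrt{U/K}$, $u_i=Kc_i^2$, and $G=\sqrt{KU}$. Then $u_1=U$ and $u_T=V$. The inequality $1-2^{-y}\ge y/2$ on $[0,1]$ gives $1-q^2\ge1/(2n)$ and $1-q\ge1/(4n)$. Consequently,

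$$\|c\|^2\le\frac{2nU}K,\qquad\nu\sum_{j\ge i}c_j^2\le\frac{u_i}2,\qquad\nu\|c\|\le G.$$

Define the $3G$-Lipschitz affine functions

$$\ell_i(x)=Kc_i(2x_i-c_i)-\nu\sum_{j>i}c_j(x_j-c_j).$$

They satisfy $\ell_i(0)\le-u_i/2$, and $\ell_i(x)=u_i$ whenever $x_j=c_j$ for all $j\ge i$. Let $D$ be the distance to the box $\prod_i[0,c_i]$, and define

$$Q_A(x)=6GD(x)-\nu\langle c,x\rangle,$$

$$Q_B(x)=8b\max_{p\ge0,\ \sum p_i\le1}\left\{\sum_ip_i\Big(\frac{\ell_i(x)}{u_i}+\frac12\Big)-\frac14\|p\|^2\right\}.$$

For $Q=Q_A$ or $Q=Q_B$, let $f$ be the envelope with parameter $M=20nK$ of

$$F(x)=\frac\nu2\|x\|^2+\max\{0,\ell_1(x),\dots,\ell_T(x),Q(x)\}.$$

In both cases $Q(0)=0$, so $w_*=0$ and $f_*=0$. Writing $\ell=\max_i\ell_i$, we have

$$\ell(x)\ge V/2\quad\Longrightarrow\quad Q_B(x)\le8b\big(\ell(x)/V+1/2\big)\le\ell(x).\tag{9}$$

We start from $w_0=c$. Since $Q_A(c)\le0$ and (9) applies at $c$, we get $f(c)\le F(c)\le5U/4$.

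**The chain property.** Suppose that $x_j=c_j$ for $j\ge k$. Form $F_k\le F$ by keeping only $\ell_1,\dots,\ell_k$ in the maximum, together with $Q_A$ in case A. Let $z$ minimize $F_k(z)+\frac M2\|z-x\|^2$.

Include the quadratic term in each piece of the maximum. As a function of coordinate $j$ alone, piece $i$ is minimized at $c_j$ whenever $j>i$. The piece with $Q_A$ is minimized at $c_j$ for every $j$. Hence $z_j=c_j$ for $j>k$.

Let $h=c_k-z_k$. Replacing $z_k$ by $c_k$ can increase only piece $k$, and by convexity it does so by at most $(2K+\nu)c_k|h|$. Minimality of $z$ gives $\frac M2h^2\le(2K+\nu)c_k|h|$, so $|h|\le c_k/(4n)$. Therefore

$$\ell_k(z)=u_k-2Kc_kh\ge\Big(1-\frac1{2n}\Big)u_k\ge\max\{q^2u_k,\ V/2\}.$$

For $j>k$ we have $\ell_j(z)=u_j\le q^2u_k$. With (9), this shows that $F(z)=F_k(z)$. Since $F\ge F_k$, it follows that $z=z(x)$. Thus $\nabla f(x)=M(x-z)$ vanishes beyond coordinate $k$, and $f(x)\ge V/2$.

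**Claim (A).** On the box, $\ell_i\le3U/2$ and $0\le\nu\langle c,x\rangle\le U/2$. Hence, everywhere,

$$\max\{0,\ell\}\le\tfrac32U+3GD,\qquad5GD-\tfrac12U\le Q_A\le7GD.$$

Where $GD>U$, the piece $Q_A$ is strictly the largest, and $F$ has local smoothness at most $\nu+6G/D$.

Let $f(x)=\delta\ge20U$, $z=z(x)$, and $D=D(z)$. From $\|z\|\le\|c\|+D$ we get

$$F(z)\le2U+7GD+\nu D^2,\qquad\|\nabla f(x)\|\le8G+\nu D.$$

Therefore

$$\delta=F(z)+\frac{\|\nabla f(x)\|^2}{2M}\le6U+7GD+2\nu D^2.$$

If $GD\le U$, the right side is less than $14U$, which is impossible. So $GD>U$ and $\delta\le13GD+2\nu D^2$. One of these two terms is at least $\delta/2$.

- If it is the first, then $6G/D\le156KU/\delta$.
- If it is the second, then $6G/D\le12\sqrt{\nu KU/\delta}\le6\nu+6KU/\delta$.

This proves (A).

**Claim (B).** The $i$th row of the Jacobian of $x\mapsto(\ell_i(x)/u_i)_i$ is

$$\frac1{c_i}\Big(2e_i-\frac\nu K\sum_{j>i}q^{j-i}e_j\Big).$$

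Summing over diagonals, the operator norm is at most $\big(2+\frac{\nu}{K(1-q)}\big)/c_T\le3/c_T$. The maximum in $Q_B$ is a 2-smooth function of $(\ell_i/u_i)_i$, because its penalty is $\frac12$-strongly convex. Thus $Q_B$ is $144Kb/V$-smooth.

If $f(x)\le b$, then $Q_B(z(x))\le b$. Choosing $p=e_i$ shows that $\ell_i(z(x))\le-u_i/8$ for every $i$. Since $Q_B\ge0$, we have $F=\frac\nu2\|\cdot\|^2+Q_B$ near $z(x)$. This proves (B). ∎

### B.4 Proof of Theorem 3

One of the three terms is at least $\mathcal T/3$. Let $T$ be the floor of that term divided by 600. If $T=0$ there is nothing to prove.

For $\mathcal T_{\rm below}$, use Lemma 1. For the other two terms, use Lemma 2 with $n=T$, $K=2TU/R^2$, and sufficiently small $\nu$. Then $V>U/2$, the initial distance is at most $R$, and the global smoothness constant is $40T^2U/R^2$.

- For $\mathcal T_{\rm band}$, take $f_A$ with $U=4\epsilon$. It is globally $L_*$-smooth.
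- For $\mathcal T_{\rm above}$, take $f_B$ with $U=32\max\{b,\epsilon\}$. It is globally $L$-smooth, and $\mathcal L(\delta)\le\nu+576Tb/R^2\le L_*$ for $\delta\le b$.

In both cases $V/2>\epsilon$, so the function is a chain above $\epsilon$. ∎

## Appendix C: Strongly Convex Results

*Proof of Theorem 4, part 1.* Consider a run that starts with gap at most $2u$ and ends with gap at most $u$. Strong convexity lets us take $R^2=4u/\mu$.

If $[u,2u]\subseteq[a,b]$, only the middle group occurs in Section 4.2, and the run takes $O(\sqrt{\kappa_*})$ iterations. Otherwise, Theorem 2 bounds its length by a constant times

$$\bar n(u)=\min\big\{\sqrt\kappa,\ \kappa_*\max\{a/u,\,1,\,u/b\}\big\}.$$

In this case, one of the intervals $[u/2,u]$ and $[2u,4u]$ is disjoint from the band. On that interval, $n=\bar n\ge\bar n(u)/4$.

In both cases the run takes $O(I(u/2,4u))$ iterations. Summing over $u=2^j\epsilon<\bar\Delta$ with $j\ge0$ gives the result. ∎

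*Proof of Theorem 4, part 2.* Split the integral into its parts below, in, and above the band. It suffices to find, for each nonzero part, a chain whose length is at least $1/320$ of that part.

For each part we choose $n_0\in[160,\sqrt\kappa]$ and $4\epsilon\le V_0\le U\le\bar\Delta/2$. We then apply Lemma 2 with the integer $n=\lfloor n_0/160\rfloor$ and

$$\nu=2\mu,\qquad K=8n\mu,\qquad T=1+\lfloor n\log_2(U/V_0)\rfloor .$$

The resulting function is $\mu$-strongly convex, has global smoothness constant $160n^2\mu\le L$, and has initial gap at most $\bar\Delta$. Since $V\ge V_0$, it is a chain above $\epsilon$ of length

$$T\ge\frac{n_0}{320}\log_2\frac U{V_0}.$$

**In the band.** Take $n_0=\sqrt{\kappa_*}$, $U=\bar\Delta/2$, and $V_0=4\epsilon$. The function $f_A$ is globally $L_*$-smooth, and this part of the integral is at most $n_0\log_2(U/V_0)$.

**Below the band.** Let $\alpha=160\epsilon$ and $\beta=\min\{a,\bar\Delta/160\}$. Let $u_0$ be the point of $[\alpha,\beta]$ nearest to $\kappa_*a/\sqrt\kappa$, and set $n_0=\min\{\sqrt\kappa,\kappa_*a/u_0\}$. Then $n(u)=n_0$ on $(\alpha,u_0)$ and $n(u)=n_0u_0/u$ on $(u_0,\beta)$. So this part is at most $n_0(1+\log(u_0/\alpha))$.

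Use $f_A$ with $U=u_0/20$ and $V_0=4\epsilon$, so that $U/V_0=2u_0/\alpha$. For $\delta\ge a\ge20U$,

$$\mathcal L(\delta)\le\mu(14+63nu_0/a)\le\mu(14+0.4\kappa_*)\le L_*.$$

**Above the band.** Let $\alpha=\max\{b,160\epsilon\}$ and $\beta=\bar\Delta/160$. Let $u_0$ be the point of $[\alpha,\beta]$ nearest to $b\sqrt\kappa/\kappa_*$, with $u_0=\beta$ if $\kappa=\infty$. Set $n_0=\min\{\sqrt\kappa,\kappa_*u_0/b\}$. Then $n(u)=n_0u/u_0$ on $(\alpha,u_0)$ and $n(u)=n_0$ on $(u_0,\beta)$. So this part is at most $n_0(1+\log(\beta/u_0))$.

Use $f_B$ with $U=\bar\Delta/2$ and $V_0=16u_0\ge16b$, so that $U/V_0=5\beta/u_0$. For $\delta\le b$,

$$\mathcal L(\delta)\le\mu(2+72nb/u_0)\le\mu(2+0.45\kappa_*)\le L_*.$$

In each case the function is band smooth and the chain has the required length. ∎
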